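\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{{\partial\Omega}}
\newcommand{\vt}{\mathbf{v}}
\newcommand{\wt}{\mathbf{w}}
\newcommand{\et}{\mathbf{e}}
\newcommand{\ft}{\mathbf{f}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A sharp penalty threshold for boundary fluxes of the Deep Ritz method on star-shaped domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the normal derivative of neural network solutions given by the \emph{Deep Ritz} method. Let $\lambda$ be the boundary penalty and $\epsilon$ the error in the penalized energy norm. On strictly star-shaped domains with uniform $H^2$-regularity, the fluxes of local minimizers of the exactly integrated energy converge in $L^2$ if $\lambda\to\infty$ and $\lambda\epsilon^2\to0$. No bound on depth, width or weights is needed.
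We show that this threshold is sharp. For a family of ReLU architectures on the unit ball with constant load, all quasi-optimal networks converge in $H^1$ when $\lambda\epsilon^2\to\infty$, while their fluxes tend to zero in measure. For ELU and cubic ReLU networks, the flux is lost along a subsequence of sizes on suitable analytic convex planar domains, with $\lambda\epsilon^2$ growing arbitrarily slowly.
For a fixed primal penalty, the \emph{dual weighted residual estimator} with a Deep Ritz adjoint is therefore asymptotically exact if the adjoint penalty tends to infinity below the threshold. Its effectivity tends to zero if the two penalties agree and, in our examples with bounded gradients, also above the threshold.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The \emph{Deep Ritz} method of E and Yu~\cite{EYu} approximates the solution of $-\Delta u=f$ in $\Omega$, $u=0$ on $\bd$, by minimizing
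\[
E_\lambda(v)=\frac12\int_\Omega|\nabla v|^2\dd x-\int_\Omega fv\dd x+\frac\lambda2\int_\bd v^2\dd s
\]
over a set of neural networks. Minakowski and Richter~\cite{MR} analyzed it with finite element tools. They gave a priori estimates in the energy norm and an a posteriori estimator for goal functionals. Here we ask how far these results extend to the normal derivative of the network. We prove an upper bound that is valid up to a certain size of the penalty, and we construct examples in which the flux is lost beyond that size.

\paragraph{Boundary fluxes of neural network solutions}
Normal derivatives of networks appear twice in~\cite{MR}. The flux
\[
J_\Gamma(v)=\int_\Gamma\partial_nv\dd s,\qquad\Gamma\subset\bd,
\]
is one of the proposed goal functionals. Further, \cite[Remark~6]{MR} suggests a mesh-free version of the \emph{dual weighted residual} (DWR) estimator~\cite{BR}, which contains the normal derivative of an adjoint network.

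Neither quantity is controlled by the energy norm. On the unit disc, the single neuron $h^{-1/2}(x_1-1+h)_+$ tends to zero in $H^1(\Omega)$ as $h\to0$, while its normal derivative is unbounded in $L^2(\bd)$. For finite elements an inverse estimate closes this gap. The example shows that networks with free weights have no such estimate.

\paragraph{Main results}
Let $u_\lambda$ minimize $E_\lambda$ in $H^1(\Omega)$, and let $\epsilon$ be the distance of a network $v$ from $u_\lambda$ in the penalized energy norm. Suppose that $\Omega$ is strictly star-shaped and $u_\lambda\in H^2(\Omega)$. For every local minimizer $v$ of the exactly integrated energy, Theorem~\ref{thm:flux} gives
\[
\|\nabla(u_\lambda-v)\|^2_{L^2(\bd)}\le C\big(\sqrt\lambda\,\epsilon\,\|u_\lambda\|_{H^2(\Omega)}+\lambda\epsilon^2\big),
\]
where $C$ depends only on $\Omega$. Under uniform $H^2$-regularity, the fluxes thus converge if $1\ll\lambda\ll\epsilon^{-2}$. An analogous estimate holds for the Stokes problem.

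The threshold $\lambda\sim\epsilon^{-2}$ cannot be raised. Take the unit ball in dimension $d\ge2$, a constant load, and ReLU networks with $L$ hidden layers of width $H$ followed by one hidden layer of fixed width. For every $\lambda$, the best energy error is of order $H^{-L}$. The fluxes of minimizers converge if $\lambda\ll H^{2L}$, and they tend to zero in measure if $\lambda\gg H^{2L}$ (Theorem~\ref{thm:relu}).

The activations used in~\cite{MR} are ELU and $\max(t^3,0)$. For these we construct analytic convex planar domains on which the flux is lost along a subsequence of network sizes, with $\lambda\epsilon^2$ growing as slowly as we please (Theorem~\ref{thm:smooth}). For fixed $\lambda$, the order $\epsilon^{1/2}$ is also sharp, for every ReLU architecture on the ball (Lemma~\ref{lem:half}).

These results determine the behavior of the mesh-free DWR estimator. Fix the primal penalty $\lambda$, and compute the adjoint by the Deep Ritz method with penalty $\mu$ and energy error $\epsilon$. Under the above assumptions on the domain, and if the goal has a nonzero model error, the effectivity index tends to one for $1\ll\mu\ll\epsilon^{-2}$. It tends to zero for $\mu=\lambda$, however different the two architectures are. In our examples it also tends to zero for $\mu\gg\epsilon^{-2}$, provided the adjoint gradients stay bounded (Theorem~\ref{thm:dwr}).

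\paragraph{Related work}
The boundary penalty method goes back to Babu\v{s}ka~\cite{Babuska}, see also~\cite{BE}. For networks, $H^1$-estimates are given in~\cite{MZ,Duan,MR}. M\"uller and Zeinhofer~\cite{MZ} note that large penalties do no harm in $H^1$ if the ansatz class contains good approximations with zero boundary values. Deep ReLU networks have this property~\cite{DMZ}, and our examples are of exactly this kind.

The analysis of the Deep Nitsche method~\cite{LM} handles normal derivatives by an inverse trace inequality for the ansatz class. Wojtowytsch~\cite{Woj} constructs Barron approximations on rectangles with control of the boundary gradient, while his estimate for the Deep Ritz solution is in $H^1$. Govoeyi and Richter~\cite{GR} use a neural adjoint to estimate the goal error relative to $u_\lambda$, which requires no normal derivative. We know of no earlier flux estimate for Deep Ritz solutions that is uniform in the weights, and of no corresponding lower bound.

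Our tools have classical origins. The upper bound combines Rellich's identity~\cite{Rellich} with a rescaling of the trial function. The same rescaling yields the virial theorem for variational approximations in quantum mechanics~\cite{Fock,Lowdin}. The lower bounds use the counting of affine pieces~\cite{Telgarsky}, Yarotsky's approximation of the square~\cite{Yarotsky}, the H\"older argument behind Bernstein inequalities for free-knot splines~\cite{DL}, and a covering argument from tame geometry~\cite{YC}.

\paragraph{Outline of the article}
Section~\ref{sec:apriori} contains the a priori flux estimates for the Laplace and the Stokes problem. In Section~\ref{sec:dwr} we apply them to the DWR estimator. Section~\ref{sec:examples} presents the lower bounds in three analytical test cases, and Section~\ref{sec:conc} lists what remains open.

\section{Neural network approximation of boundary fluxes}\label{sec:apriori}

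We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_\bd$ and $|\cdot|_\bd$ for those of $L^2(\bd)$. Throughout, $\lambda\ge1$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain that is \emph{strictly star-shaped}:
\begin{equation}\label{star}
t\bar\Omega\subset\Omega\ \text{ for }0\le t<1,\qquad x\cdot n\ge\rho>0\ \text{ a.e. on }\bd .
\end{equation}
Every bounded convex domain containing the origin qualifies.

For $f\in L^2(\Omega)$, let $u\in H^1_0(\Omega)$ solve $-\Delta u=f$. The minimizer $u_\lambda\in H^1(\Omega)$ of $E_\lambda$ satisfies
\[
a_\lambda(u_\lambda,\phi):=(\nabla u_\lambda,\nabla\phi)+\lambda\langle u_\lambda,\phi\rangle_\bd=(f,\phi)\qquad\forall\phi\in H^1(\Omega).
\]
With $\|v\|_\lambda^2:=a_\lambda(v,v)$ we have $\|v\|_{H^1(\Omega)}\le C\|v\|_\lambda$ and
\begin{equation}\label{gap}
E_\lambda(v)-E_\lambda(u_\lambda)=\tfrac12\|v-u_\lambda\|_\lambda^2 .
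\end{equation}
Where stated, we use the regularity assumption of~\cite[Lemma~1]{MR},
\begin{equation}\label{reg}
\|u\|_{H^2(\Omega)}+\|u_\lambda\|_{H^2(\Omega)}\le c_s\|f\|\qquad\forall f\in L^2(\Omega),\ \lambda\ge1 .
\end{equation}
It holds on smooth convex domains~\cite[Chapter~3]{Grisvard}. If $u\in H^2(\Omega)$, then $a_\lambda(u-u_\lambda,\phi)=\langle\partial_nu,\phi\rangle_\bd$, and therefore
\begin{equation}\label{model}
\|u-u_\lambda\|_\lambda\le\lambda^{-1/2}|\partial_nu|_\bd .
\end{equation}

\subsection{Networks and their rescaling}\label{sec:scale}

A \emph{network} is a feed forward network with hidden layers
\[
v^{(0)}=x,\qquad v^{(l)}=\sigma(\mathbf W^lv^{(l-1)}+\mathbf b^l),
\]
and an affine output layer. The activation $\sigma$ is either of class $C^1$ or the ReLU $t_+=\max(t,0)$. On the boundary we take the gradient from the inside,
\[
\nabla v(x):=\lim_{t\uparrow1}\nabla v(tx),\qquad x\in\bd .
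\]
For ReLU networks this limit exists almost everywhere, because almost no ray from the origin lies in one of the finitely many hyperplanes that separate the affine pieces.

Put $v_t(x):=v(tx)$ for $0\le t\le1$. This only replaces $\mathbf W^1$ by $t\mathbf W^1$, so $v_t$ has the same architecture as $v$. We define
\[
D(v):=\lim_{t\uparrow1}\frac{E_\lambda(v)-E_\lambda(v_t)}{1-t}
\]
and call $v$ \emph{scale-stable} if $D(v)\le0$. Lemma~\ref{lem:identity} shows that the limit exists.

Every local minimizer of $E_\lambda$ in parameter space is scale-stable, and so is every point at which the gradient with respect to $\mathbf W^1$ exists and vanishes. Since $t<1$ shrinks the weights, local minimizers under weight bounds or with weight decay are scale-stable as well.

\begin{remark}[Line search]\label{rem:line}
We do not need minimizers to exist. For any network $v$, the continuous function $t\mapsto E_\lambda(v_t)$ attains its minimum on $[0,1]$ at some $t_*$. The network $v_{t_*}$ is scale-stable, and by~\eqref{gap} its energy error is at most that of $v$. Its Lipschitz constant on $\Omega$ does not increase either.
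\end{remark}

\subsection{Flux estimate for the Laplace problem}

\begin{lemma}[Rellich identity for the error]\label{lem:identity}
Let $u_\lambda\in H^2(\Omega)$, let $v$ be a network, and put $e=v-u_\lambda$. Then
\begin{multline}\label{identity}
D(v)=\frac12\int_\bd|\nabla e|^2\,x\cdot n\dd s+\Big(1-\frac d2\Big)\|\nabla e\|^2\\
+\lambda\langle e,x\cdot\nabla e\rangle_\bd+a_\lambda(e,x\cdot\nabla u_\lambda).
\end{multline}
\end{lemma}

\begin{proof}
Let $e_t(x)=e(tx)$ and $r_t(x)=u_\lambda(tx)-u_\lambda(x)$. Then $v_t-u_\lambda=e_t+r_t$, and \eqref{gap} gives
\begin{equation}\label{split}
E_\lambda(v_t)-E_\lambda(u_\lambda)=\tfrac12\|e_t\|_\lambda^2+a_\lambda(e_t,r_t)+\tfrac12\|r_t\|_\lambda^2 .
\end{equation}
Extend $u_\lambda$ to a compactly supported function in $H^2(\R^d)$. As $t\uparrow1$, we have $e_t\to e$ and $r_t/(t-1)\to x\cdot\nabla u_\lambda$ in $H^1(\Omega)$. The last two terms of~\eqref{split} therefore have the left derivatives $a_\lambda(e,x\cdot\nabla u_\lambda)$ and $0$ at $t=1$.

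For the first term, note that $(\nabla e)(\tau\,\cdot)\to\nabla e$ in $L^2(\bd)$ as $\tau\uparrow1$. This follows from the trace theorem for $u_\lambda$ and from dominated convergence for $v$. The map $(\tau,x)\mapsto\tau x$ on $(0,1)\times\bd$ has the Jacobian $\tau^{d-1}x\cdot n$. Hence
\begin{align*}
\|\nabla e_t\|^2&=t^{2-d}\int_0^t\tau^{d-1}\int_\bd|\nabla e(\tau x)|^2\,x\cdot n\dd s\dd\tau,\\
e_t(x)&=e(x)-\int_t^1x\cdot\nabla e(\tau x)\dd\tau\qquad\text{for a.e. }x\in\bd .
\end{align*}
Differentiating $\frac12\|\nabla e_t\|^2+\frac\lambda2|e_t|_\bd^2$ from the left at $t=1$ gives the first three terms of~\eqref{identity}.
\end{proof}

\begin{theorem}[A priori flux estimate]\label{thm:flux}
Assume~\eqref{star} and $u_\lambda\in H^2(\Omega)$. Every scale-stable network $v$ with $\|u_\lambda-v\|_\lambda\le\epsilon$ satisfies
\begin{equation}\label{flux}
|\nabla(u_\lambda-v)|_\bd^2\le C\big(\sqrt\lambda\,\epsilon\,\|u_\lambda\|_{H^2(\Omega)}+\lambda\epsilon^2\big),
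\end{equation}
where $C$ depends only on $\Omega$. If~\eqref{reg} holds, then $\partial_nv\to\partial_nu$ in $L^2(\bd)$ along any sequence of such networks with $\lambda\to\infty$ and $\lambda\epsilon^2\to0$.
\end{theorem}

\begin{proof}
Let $X=|\nabla e|_\bd$ and $R=\max_{\bar\Omega}|x|$. We have $\lambda|e|_\bd\le\sqrt\lambda\,\epsilon$. The trace theorem gives $\|x\cdot\nabla u_\lambda\|_\lambda\le C\sqrt\lambda\,\|u_\lambda\|_{H^2(\Omega)}$. From~\eqref{star} and~\eqref{identity} we obtain
\[
\frac\rho2X^2\le D(v)+\frac d2\epsilon^2+R\sqrt\lambda\,\epsilon X+C\sqrt\lambda\,\epsilon\,\|u_\lambda\|_{H^2(\Omega)} .
\]
Now $D(v)\le0$ and Young's inequality yield~\eqref{flux}. For the last claim, the multiplicative trace inequality together with~\eqref{reg} and~\eqref{model} gives
\[
|\nabla(u-u_\lambda)|_\bd^2\le C\|\nabla(u-u_\lambda)\|\,\|u-u_\lambda\|_{H^2(\Omega)}\le C\lambda^{-1/2}\|f\|^2 .\qedhere
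\]
\end{proof}

For an arbitrary network, the same proof gives~\eqref{flux} with the additional computable term $4D(v)/\rho$ on the right.

\subsection{Flux estimate for the Stokes equations}

For the Stokes problem, \cite{MR} uses the energy $\frac12\|\wt\|^2_{\lambda,\alpha}-(\ft,\wt)$, where $\alpha>0$ and
\[
\|\wt\|^2_{\lambda,\alpha}=\|\nabla\wt\|^2+\alpha\|\div\wt\|^2+\lambda|\wt|^2_\bd .
\]
We denote its minimizer in $H^1(\Omega)^d$ by $\vt_{\lambda,\alpha}$. Scale-stability now refers to this energy, with all components rescaled together.

\begin{lemma}[Stokes flux estimate]\label{lem:stokes}
Assume~\eqref{star} and
\[
M:=\|\vt_{\lambda,\alpha}\|_{H^2(\Omega)}+\sqrt\alpha\,\|\div\vt_{\lambda,\alpha}\|_{H^1(\Omega)}<\infty .
\]
Let $\wt$ be a scale-stable network and $\et=\wt-\vt_{\lambda,\alpha}$, with $\|\et\|_{\lambda,\alpha}\le\epsilon$. Then
\[
|\nabla\et|_\bd^2+\alpha|\div\et|_\bd^2\le C\big(M\sqrt\lambda\,\epsilon+\lambda\epsilon^2\big),
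\]
where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
The density $|\nabla\et|^2+\alpha|\div\et|^2$ is a quadratic form in $\nabla\et$ with constant coefficients, so it rescales like $|\nabla e|^2$. Thus~\eqref{identity} holds with this density in the first two terms, and with the inner product of $\|\cdot\|_{\lambda,\alpha}$ in the last one. The formula $\div((x\cdot\nabla)\vt)=\div\vt+x\cdot\nabla\div\vt$ gives
\[
\|(x\cdot\nabla)\vt_{\lambda,\alpha}\|_{\lambda,\alpha}\le C\sqrt\lambda\,M .
\]
We conclude as in Theorem~\ref{thm:flux}, with $X^2=|\nabla\et|_\bd^2+\alpha|\div\et|_\bd^2$.
\end{proof}

\section{A posteriori error estimation with a neural adjoint}\label{sec:dwr}

Let $J(\phi)=(j,\phi)$ with $j\in L^2(\Omega)$, and let $z\in H^1_0(\Omega)$ solve $-\Delta z=j$. For a primal network $v$ and an adjoint network $w\approx z$, the estimator of~\cite[Remark~6]{MR} and its effectivity index are
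\[
\eta(v,w)=(f,w)-(\nabla v,\nabla w)+\langle\partial_nw,v\rangle_\bd,\qquad
\operatorname{eff}(v,w)=\frac{\eta(v,w)}{J(u-v)} .
\]
That remark recommends different architectures for $v$ and $w$, and it leaves the training of $w$ open. We compute $w$ by the Deep Ritz method with load $j$ and penalty $\mu\ge1$. The minimizer of this adjoint energy in $H^1(\Omega)$ is denoted by $z_\mu$.

\begin{theorem}[Effectivity of the estimator]\label{thm:dwr}
Assume~\eqref{star} and~\eqref{reg}. Fix $\lambda$ with $J(u-u_\lambda)\ne0$, and let $v_k\to u_\lambda$ in $H^1(\Omega)$. Let $w_k$ be networks that are scale-stable for the adjoint energy with penalty $\mu_k$, and suppose that $\epsilon_k:=\|z_{\mu_k}-w_k\|_{\mu_k}\to0$.
\begin{enumerate}
\item[(i)] If $\mu_k=\lambda$, then $\operatorname{eff}(v_k,w_k)\to0$.
\item[(ii)] If $\mu_k\to\infty$ and $\mu_k\epsilon_k^2\to0$, then $\operatorname{eff}(v_k,w_k)\to1$.
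\item[(iii)] If $\mu_k\to\infty$, and $\partial_nw_k$ is uniformly bounded and tends to zero in measure on $\bd$, then $\operatorname{eff}(v_k,w_k)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The denominators converge to $J(u-u_\lambda)\ne0$. Green's formula and the identity $(f,z_\mu)=a_\mu(u_\mu,z_\mu)=J(u_\mu)$ give
\[
\eta(v,z_\mu)=(f,z_\mu)-(j,v)=J(u_\mu-v)\qquad\forall v\in H^1(\Omega).
\]
In cases (i) and (ii) we have $\mu_k\epsilon_k^2\to0$. The difference $w_k-z_{\mu_k}$ tends to zero in $H^1(\Omega)$. By~\eqref{flux}, its normal derivative tends to zero in $L^2(\bd)$. Consequently
\[
\eta(v_k,w_k)=J(u_{\mu_k}-u_\lambda)+o(1).
\]
This proves (i), and together with~\eqref{model} it proves (ii).

In case (iii), $w_k\to z$ in $H^1(\Omega)$ by~\eqref{model}, and $|\partial_nw_k|_\bd\to0$. Hence $\eta(v_k,w_k)\to(f,z)-(\nabla u_\lambda,\nabla z)$. This limit vanishes because $z\in H^1_0(\Omega)$.
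\end{proof}

Below the threshold, the estimator thus measures the distance to the penalized solution $u_\mu$. It detects the model error only through the difference between the penalties. The next section shows that case (iii) occurs when $\mu$ is raised too far.

\section{Examples and lower bounds}\label{sec:examples}

The examples share one mechanism. The level sets of a network follow a curved boundary only to a limited accuracy. If the penalty asks for more, the network has to become flat in a thin layer along the boundary. This costs little energy, and it removes the flux. The lower bounds below use only that the energy error is small, so they hold for any training method and any quadrature.

\subsection{Test Case 1. ReLU networks on the ball}

Let $\Omega$ be the unit ball in $\R^d$, $d\ge2$.

\begin{lemma}[Boundary values control the flux in measure]\label{lem:bernstein}
Let $v$ be a ReLU network with hidden widths $H_1,H_2,\dots$, and put $P=\prod_l(2H_l+1)$. For every affine function $\ell$,
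\begin{equation}\label{bernstein}
\int_\bd|\partial_n(v-\ell)|^{2/5}\dd s\le C\big(P^4\,|v-\ell|_\bd^2\big)^{1/5},
\end{equation}
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
First let $d=2$. Up to finitely many points, the circle is a union of at most $P$ open arcs such that $v$ is affine in a neighborhood of each arc. This follows by induction over the layers, starting from the circle with one point removed. On each arc, the input of a neuron in the next layer is affine. It either vanishes identically or has at most two zeros on the arc. Layer $l$ therefore splits each arc into at most $2H_l+1$ arcs.

Consider an arc $I$ of length $h$ near which $v-\ell=a+b\cdot x$. After a rotation, $v-\ell=a+b_1\cos s+b_2\sin s$ for $|s|<h/2$. The even and odd parts are orthogonal. For $0<h\le2\pi$, Taylor expansion at $h=0$ and continuity give
\[
\int_I\sin^2s\dd s\ge ch^3,\qquad\min_{a\in\R}\int_I(\cos s-a)^2\dd s\ge ch^5 .
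\]
Hence $|b|^2h^5\le C\int_I|v-\ell|^2\dd s$. Summing over the arcs with H\"older's inequality yields
\begin{align*}
\int_\bd|\partial_n(v-\ell)|^{2/5}\dd s&\le\sum_I\big(|b_I|^2h_I^5\big)^{1/5}\\
&\le P^{4/5}\Big(\sum_I|b_I|^2h_I^5\Big)^{1/5}\le C\big(P^4|v-\ell|^2_\bd\big)^{1/5}.
\end{align*}

For $d>2$, the restriction of $v$ to a two-dimensional subspace is a network with the same widths and the same radial derivative. We apply the planar estimate on each great circle, average over all great circles, and use the concavity of $t\mapsto t^{1/5}$.
\end{proof}

Now take $f=2d$, so that
\[
u=1-|x|^2,\qquad u_\lambda=u+\frac2\lambda,\qquad\partial_nu=-2 .
\]
Fix $L\ge1$ and $H_0\ge1$. For $H\ge2d$, let $V_H$ be the set of ReLU networks with $L$ hidden layers of width $H$, followed by one hidden layer of width $H_0$.

\begin{theorem}[Sharp penalty threshold]\label{thm:relu}
Let $\lambda_H\ge1$ and $\epsilon_H:=\inf_{v\in V_H}\|u_{\lambda_H}-v\|_{\lambda_H}$. Then
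\begin{equation}\label{rate}
cH^{-L}\le\epsilon_H\le CH^{-L}.
\end{equation}
Let $v_H\in V_H$ be quasi-optimal, that is, $\|u_{\lambda_H}-v_H\|_{\lambda_H}\le\Theta\epsilon_H$ for a fixed $\Theta\ge1$.
\begin{enumerate}
\item[(i)] If the $v_H$ are scale-stable and $\lambda_H\epsilon_H^2\to0$, then $\partial_nv_H\to-2$ in $L^2(\bd)$.
\item[(ii)] For every choice of $\lambda_H$,
\begin{equation}\label{loss}
\int_\bd|\partial_nv_H|^{2/5}\dd s\le C(\lambda_H\epsilon_H^2)^{-1/5}.
\end{equation}
If $\lambda_H\epsilon_H^2\to\infty$, then $v_H\to u$ in $H^1(\Omega)$ and $\partial_nv_H\to0$ in measure on $\bd$.
\item[(iii)] There is a constant $K$ such that $\lambda_H\epsilon_H^2\ge K$ implies $|\partial_n(u-v_H)|_\bd\ge c$.
\end{enumerate}
All constants are positive and depend only on $d$, $L$, $H_0$ and $\Theta$.
\end{theorem}

\begin{proof}
\emph{Upper bound in~\eqref{rate}.} Let $m=\lfloor H/d\rfloor-1\ge H/(3d)$ and $q(t)=t(1-t)$. Let $q_m$ be the piecewise linear interpolant of $q$ at the points $i/m$. Let $Z$ be the continuous zigzag function with $Z(0)=0$ that maps each interval $[i/m,(i+1)/m]$ affinely onto $[0,1]$. On $[0,1]$ we have $q=q_m+m^{-2}q\circ Z$. Writing $Z^l$ for the $l$-fold composition, iteration gives
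\[
q=\tilde q+m^{-2L}q\circ Z^L,\qquad\tilde q:=\sum_{l=0}^{L-1}m^{-2l}q_m\circ Z^l .
\]
Both $q_m$ and $Z$ are linear combinations of the $m$ neurons $(t-i/m)_+$, $0\le i<m$. One further neuron per layer carries the nonnegative partial sum. Hence
\[
g(x):=1-d+4\sum_{i=1}^d\tilde q\Big(\frac{1+x_i}2\Big)
\]
is computed on $\bar\Omega$ by $L$ hidden layers of width $d(m+1)\le H$. It satisfies
\begin{equation}\label{g}
0\le u-g\le d\,m^{-2L},\qquad|\nabla(u-g)|\le2\sqrt d\,m^{-L}.
\end{equation}
The network $v=g_++2/\lambda_H$ belongs to $V_H$. It equals $u_{\lambda_H}$ on $\bd$, since $g\le0$ there. The part of $\Omega$ where $g\le0$ lies in $\{u\le d\,m^{-2L}\}$ and has volume at most $Cm^{-2L}$. Therefore $\|u_{\lambda_H}-v\|_{\lambda_H}=\|\nabla(u-g_+)\|\le Cm^{-L}$.

\emph{Lower bound in~\eqref{rate}.} Fix a cube inside $\Omega$ with edges parallel to the axes. On each segment crossing it in the $x_1$-direction, a network $v\in V_H$ has at most $P\le CH^L$ affine pieces, by the induction in Lemma~\ref{lem:bernstein}. On a piece of length $h$, the squared $L^2$-distance of $\partial_1u=-2x_1$ from the constants is $h^3/3$. By convexity, the sum over the pieces is at least $cP^{-2}$. Integration over the segments gives $\|\nabla(u-v)\|\ge cH^{-L}$.

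\emph{Fluxes.} Statement (i) follows from~\eqref{flux}, because $\nabla u_\lambda=\nabla u$ and $\|u_\lambda\|_{H^2(\Omega)}\le C$.

For (ii), apply~\eqref{bernstein} with $\ell=2/\lambda_H$. We have $|v_H-\ell|_\bd^2\le\Theta^2\epsilon_H^2/\lambda_H$ and $P\le CH^L\le C/\epsilon_H$, which gives~\eqref{loss}. If $\lambda_H\epsilon_H^2\to\infty$, then $\lambda_H\to\infty$, so $v_H\to u$ in $H^1(\Omega)$ by~\eqref{rate}.

For (iii), subadditivity of $t\mapsto t^{2/5}$ and H\"older's inequality give
\[
\int_\bd2^{2/5}\dd s\le\int_\bd|\partial_nv_H|^{2/5}\dd s+C|\partial_n(u-v_H)|_\bd^{2/5}.
\]
If $K$ is large, \eqref{loss} bounds the first term on the right by half of the left-hand side.
\end{proof}

Global minimizers are quasi-optimal and scale-stable, so all three statements apply to them. Now take $\lambda_H$ to be a large multiple of $H^{2L}$. Statement (iii) shows that the condition $\lambda\epsilon^2\to0$ in Theorem~\ref{thm:flux} cannot be weakened even to $\lambda\epsilon^2=O(1)$.

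\begin{remark}[Goal functionals and the estimator]\label{rem:goal}
Let $\lambda_H\epsilon_H^2\to\infty$. Then there is a measurable set $\Gamma\subset\bd$ with $J_\Gamma(v_H)\not\to J_\Gamma(u)$. Otherwise $\partial_nv_H$ would be uniformly integrable by the Vitali--Hahn--Saks theorem. It would then tend to zero in $L^1(\bd)$, which contradicts $J_\bd(v_H)\to J_\bd(u)\ne0$.

If the gradients of $v_H$ are uniformly bounded, then $J_\Gamma(v_H)\to0$ for every $\Gamma$. Applying Remark~\ref{rem:line} to $g_++2/\lambda_H$ gives quasi-optimal, scale-stable networks with such a bound. For $f=j=2d$ we have $J(u-u_\lambda)=-4d|\Omega|/\lambda\ne0$. All three cases of Theorem~\ref{thm:dwr} thus occur for adjoint networks of this kind. The effectivity tends to $0$ for $\mu=\lambda$, to $1$ for $1\ll\mu\ll H^{2L}$, and to $0$ for $\mu\gg H^{2L}$.
\end{remark}

\begin{remark}[Layers of equal width]\label{rem:equal}
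Consider $L\ge2$ hidden layers, all of width $H$. The network $g+2/\lambda$ from~\eqref{g} gives $\epsilon_H^2\le C(H^{-2L}+\lambda H^{-4L})$. Using the last layer for the positive part gives $\epsilon_H\le CH^{1-L}$. By~\eqref{flux} and~\eqref{bernstein}, the fluxes of quasi-optimal, scale-stable networks converge for $\lambda\ll H^{2L}$ and tend to zero in measure for $\lambda\gg H^{2L+2}$.
\end{remark}

For fixed $\lambda$, estimate~\eqref{flux} bounds the flux error by the square root of the energy error. This exponent cannot be increased, even if the constant is allowed to depend on the architecture.

\begin{lemma}[Sharpness of the square root]\label{lem:half}
Fix $\lambda$, a ReLU architecture and $\theta\in(\frac12,1]$. There are smooth loads $f^h$, $0<h<\frac12$, with penalized solutions $u^h$ and the following property. Let $v^h$ be any networks of this architecture whose energy does not exceed that of the constant $1$, and put $\epsilon=\|u^h-v^h\|_\lambda$. Then, as $h\to0$,
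\[
\epsilon^\theta\|u^h\|_{H^2(\Omega)}^{1-\theta}+\epsilon\to0,\qquad\liminf|\partial_n(u^h-v^h)|_\bd>0 .
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=1$. Put
\[
u^h(x)=1+\lambda h\,\chi\Big(\frac{1-|x|}h\Big),\qquad f^h=-\Delta u^h .
\]
On $\bd$ we have $u^h=1$ and $\partial_nu^h=-\lambda$, so $u^h$ is the penalized solution. Moreover $\|u^h-1\|_\lambda\le Ch^{1/2}$ and $\|u^h\|_{H^2(\Omega)}\le Ch^{-1/2}$. By~\eqref{gap} we get $\epsilon\le Ch^{1/2}$, which proves the first limit. Since $|v^h-1|_\bd\le\epsilon$, Lemma~\ref{lem:bernstein} shows that $\partial_nv^h\to0$ in measure. The second claim follows from Fatou's lemma.
\end{proof}

\subsection{Test Case 2. Stokes equations on the disc}

Let $\Omega$ be the unit disc, $x^\perp=(-x_2,x_1)$ and $\ft=8x^\perp$. With $u=1-|x|^2$, the Stokes solution has zero pressure, and
\[
\vt=u\,x^\perp,\qquad\partial_n\vt=-2x^\perp,\qquad\vt_{\lambda,\alpha}=\vt+\frac2{1+\lambda}x^\perp .
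\]
The penalized solution is divergence free and independent of $\alpha$. We fix $\alpha$ and take each velocity component from $V_H$, with $L=1$ and $H_0=3$.

\begin{lemma}[Loss of the wall shear]
For large $H$ and all $\lambda\ge1$, the set $V_H\times V_H$ contains a scale-stable network $\wt_H$ with $\|\vt_{\lambda,\alpha}-\wt_H\|_{\lambda,\alpha}\le C/H$, where $C$ depends only on $\alpha$. For all such networks, $\partial_n\wt_H\to-2x^\perp$ in $L^2(\bd)$ if $1\ll\lambda\ll H^2$, and $\partial_n\wt_H\to0$ in measure if $\lambda\gg H^2$.
\end{lemma}

\begin{proof}
Every polynomial of degree at most three is a sum of univariate cubics in $x_1$, $x_2$ and $x_1\pm x_2$. We interpolate these on uniform grids. The first layer then provides all affine functions, an approximation $g$ of $2u$, and approximations $g_i$ of the components $\vt_i$. The uniform errors are at most $\tau=CH^{-2}$, and the gradient errors are at most $CH^{-1}$. Put
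\[
\wt_i=\tfrac12(g-2\tau+g_i)_+-\tfrac12(g-2\tau-g_i)_++\tfrac2{1+\lambda}x_i^\perp ,
\]
where the third neuron of the last layer carries the affine term.

Both positive parts vanish on $\bd$, so $\wt=\vt_{\lambda,\alpha}$ there. Since $|\vt_i|\le u$, both arguments are nonnegative where $u\ge4\tau$. On that set the first two terms add up to $g_i$. The remaining layer has area $O(H^{-2})$, and all gradients are bounded. This proves the error bound, and the line search of Remark~\ref{rem:line} makes the network scale-stable.

The first limit follows from Lemma~\ref{lem:stokes}. The second follows from Lemma~\ref{lem:bernstein}, applied to each component with $\ell=2x_i^\perp/(1+\lambda)$ and $P\le CH$.
\end{proof}

\subsection{Test Case 3. Differentiable activations}

The computations in~\cite{MR} use the activations $t_+^3$ and ELU, where $\operatorname{ELU}(t)=t$ for $t\ge0$ and $\operatorname{ELU}(t)=e^t-1$ for $t<0$. Networks of a fixed size with these activations approximate $1-|x|^2$ arbitrarily well, so we have to perturb the disc. Let $U_H$ be one of the following families:
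\begin{itemize}
\item ELU networks with a fixed number $L\ge2$ of hidden layers of width $H$;
\item networks with activation $t_+^3$ and $H$ hidden layers of width $H$.
\end{itemize}
Put $Q=[-2,2]^2$. We need two properties of these networks.

\begin{lemma}[Positive parts of polynomials]\label{lem:poly}
Let $p$ be a nonconstant polynomial. For all sufficiently large $H$ and every $c\in\R$, the function $(p-c)_+$ is a limit in $H^1(Q)$ of networks in $U_H$ whose gradients are bounded on $Q$ by $1+\max_Q|\nabla p|$.
\end{lemma}

\begin{proof}
For ELU, consider the neurons $\operatorname{ELU}(\tau\,\nu\cdot x-1)$, where $\nu\in\mathbb N_0^2$ and $\nu_1+\nu_2\le\deg p$. For small $\tau>0$ they equal $e^{-1}e^{\tau\nu\cdot x}-1$ on $Q$. The first layer therefore provides
\[
p_\tau(x)=p\Big(\frac{e^{\tau x_1}-1}\tau,\frac{e^{\tau x_2}-1}\tau\Big),
\]
and $p_\tau\to p$ in $C^1(Q)$. The second layer applies $\sigma_\tau(y)=\tau\operatorname{ELU}(y/\tau)$ to $p_\tau-c$. With a positive bias, any further layers act as the identity.

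For the cubic activation we have $t^3=t_+^3-(-t)_+^3$. Cubes of affine functions span the polynomials of degree at most three. A layer can thus pass on values and form products, at a bounded number of neurons each. For large $H$, the first $H-1$ layers compute $p_\tau:=p$ exactly. To $p-c$, the last layer applies
\[
\sigma_\tau(y)=\frac{(y+\tau)_+^3-2y_+^3+(y-\tau)_+^3}{6\tau^2}.
\]

In both cases $\sigma_\tau(y)\to y_+$ uniformly and $0\le\sigma_\tau'\le1$. The derivatives converge locally uniformly away from $y=0$. Since $\{p=c\}$ is a null set, dominated convergence proves the claim.
\end{proof}

The second property says that a network cannot be both small and steep along a rapidly oscillating curve. We denote the Chebyshev polynomial of degree $K$ by $T_K$.

\begin{lemma}[Oscillating curves]\label{lem:tame}
For each $H$ and each polynomial $p$ there is a number $N\ge1$ with the following property. Let $K\ge2$ be an integer, $a>0$ and $0<\gamma\le1$. Let $G\subset Q$ be a closed set on which
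\[
|x_1|<\tfrac32,\qquad|p(x)+aT_K(x_1/2)|\le a/K .
\]
Then, for every $v\in U_H$, the projection onto the $x_1$-axis of
\[
\big\{x\in G:\ |v(x)|\le a/K,\ \max(|\partial_1v(x)|,|\partial_2v(x)|)>\gamma\big\}
\]
has length at most $C(N/(\gamma K))^{1/2}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
\emph{Choice of $N$.} For $\beta>0$ define
\[
S_i=\{x\in Q:\ |v|\le\beta,\ |\partial_iv|>\gamma\},\quad\Phi(x)=(x_1,p(x)),\quad S=\Phi(S_1\cup S_2).
\]
These sets form definable families in the real exponential field, with the weights, $\beta$ and $\gamma$ as parameters. That structure is o-minimal~\cite{Wilkie}. Cell decomposition and the monotonicity theorem hold uniformly in definable families~\cite[Chapter~3]{vdD}. Hence there is an $N$, depending only on $H$ and $p$, such that:
\begin{itemize}
\item each line parallel to the $x_i$-axis meets $S_i$ in at most $N$ intervals or points;
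\item the boundary of $S$ is covered by at most $N$ arcs or points, and both coordinates are monotone along each arc.
\end{itemize}
On each of these intervals $\partial_iv$ has constant sign, so the interval has length at most $2\beta/\gamma$. Thus $S_i$ has area at most $8N\beta/\gamma$. The Jacobian of $\Phi$ is bounded on $Q$ in terms of $p$. After enlarging $N$, we may assume that $S$ has area at most $N\beta/\gamma$. We now set $\beta=a/K$.

\emph{Covering.} Divide $[-\frac32,\frac32)\times[-2a,2a)$ into $K\times K$ equal half-open cells, each of area $12a/K^2$. A cell that meets $S$ either lies in $S$ or meets its boundary. A monotone arc meets at most $2K$ cells. The number $m$ of cells that meet $S$ therefore satisfies
\[
m\le\frac{K^2}{12a}\cdot\frac{Na}{\gamma K}+2NK\le\frac{3NK}\gamma .
\]

\emph{Length in one column.} Let $I_i$ be the base of the $i$-th column, and let $m_i$ be the number of its cells that meet $S$. Suppose that $x\in G\cap(S_1\cup S_2)$ and $x_1\in I_i$. Then $\Phi(x)$ lies in one of these $m_i$ cells. Hence $T_K(x_1/2)$ lies in a union $A_i$ of $m_i$ intervals of length $6/K$.

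Substitute $x_1=2\cos\vartheta$, so that $T_K(x_1/2)=\cos K\vartheta$ and $1\le|\mathrm dx_1/\mathrm d\vartheta|\le2$. As $x_1$ runs through $I_i$, the angle $K\vartheta$ runs through an interval of length at most $3<\pi$. That interval meets at most two monotone branches of the cosine. The admissible $x_1\in I_i$ thus form a set of length at most
\[
\frac4K\int_{A_i\cap(-1,1)}\frac{\mathrm dy}{\sqrt{1-y^2}}\le\frac CK|A_i|^{1/2}\le\frac CK\Big(\frac{m_i}K\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the sum over the $K$ columns is at most $C\sqrt m/K\le C(N/(\gamma K))^{1/2}$.
\end{proof}

\begin{theorem}[Loss of the flux for ELU and cubic networks]\label{thm:smooth}
Let $\psi(\lambda)\to\infty$ as $\lambda\to\infty$, arbitrarily slowly. For either family $U_H$ there are a convex domain $\Omega\subset\R^2$ with analytic boundary, an entire load $f$, and sequences $H_k\to\infty$, $\lambda_k\to\infty$, $\epsilon_k\to0$ with
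\[
\lambda_k\epsilon_k^2\le\psi(\lambda_k),
\]
such that $\partial_nu<0$ on $\bd$ and the following statements hold.
\begin{enumerate}
\item[(i)] There are scale-stable networks $v_k\in U_{H_k}$ with uniformly bounded gradients on $\bar\Omega$ and $\|u_{\lambda_k}-v_k\|_{\lambda_k}\le\epsilon_k$.
\item[(ii)] Every sequence $v_k\in U_{H_k}$ with $\|u_{\lambda_k}-v_k\|_{\lambda_k}\le\epsilon_k$ converges to $u$ in $H^1(\Omega)$, and $\nabla v_k\to0$ in measure on $\bd$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} We choose $H_k$, $K_k$ and $a_k$ recursively, in this order. The earlier choices determine the polynomial
\[
p_k(x)=1-|x|^2+\sum_{1\le i<k}a_iT_{K_i}(x_1/2).
\]
Choose $H_k\ge k$ so that Lemma~\ref{lem:poly} applies to $p_k$. Let $N_k$ be the number given by Lemma~\ref{lem:tame} for $H_k$ and $p_k$, and take an integer $K_k\ge2kN_k$. Finally, choose $a_k>0$ so small that
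\[
a_k\le K_k^{-4},\qquad a_k\le\frac{a_{k-1}}{2K_{k-1}}\ \ (k\ge2),\qquad\psi(K_k^3/a_k)\ge K_k^4 .
\]
We also require that $a_kT_{K_k}(\zeta/2)$ and its first two derivatives are bounded by $2^{-k}/10$ for all complex $|\zeta|\le k+1$. Set $\lambda_k=K_k^3/a_k$.

The series $\varphi(s)=\sum_ka_kT_{K_k}(s/2)$ defines an entire function. On $[-2,2]$, this function and its first two derivatives are bounded by $1/10$. Put
\[
u=1-|x|^2+\varphi(x_1),\qquad\Omega=\{x\in Q:u(x)>0\},\qquad f=4-\varphi''(x_1).
\]
The function $u$ is strictly concave on $Q$, and its zeros in $Q$ satisfy $0.9\le|x|^2\le1.1$. Its radial derivative is at most $-2|x|+0.1$. Hence $\Omega$ is convex, contains the origin and has an analytic boundary with $\partial_nu<0$. Moreover, the set $\{x\in\Omega:u\le t\}$ has area at most $Ct$.

By construction $\sum_{i>k}a_i\le a_k/K_k$ and $\sum_{i\ge k}a_iK_i^2\le\sum_{i\ge k}\sqrt{a_i}\le C\sqrt{a_k}$. We have $|T_K|\le1$ and $|T_K'|\le K^2$ on $[-1,1]$. Therefore, on $Q$,
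\begin{equation}\label{tail}
\begin{gathered}
|u-p_k-a_kT_{K_k}(x_1/2)|\le a_k/K_k,\\
|u-p_k|\le2a_k,\qquad|\nabla(u-p_k)|\le C\sqrt{a_k}.
\end{gathered}
\end{equation}

\emph{Proof of (i).} By~\eqref{tail}, the function $w=(p_k-2a_k)_+$ vanishes on $\bd$, and $\nabla w=\nabla p_k$ where $u>4a_k$. It follows that
\[
\|u-w\|_{\lambda_k}=\|\nabla(u-w)\|\le C\sqrt{a_k}.
\]
Estimate~\eqref{model} gives $\|u-u_{\lambda_k}\|_{\lambda_k}\le C\sqrt{a_k}$. Lemma~\ref{lem:poly} and Remark~\ref{rem:line} now prove (i) with $\epsilon_k=C_0\sqrt{a_k}$, where $C_0$ does not depend on $k$. After discarding finitely many $k$, we have $\lambda_k\epsilon_k^2=C_0^2K_k^3\le\psi(\lambda_k)$.

\emph{Proof of (ii).} By the triangle inequality, $\|u-v_k\|_{\lambda_k}\le C\sqrt{a_k}$. Thus $v_k\to u$ in $H^1(\Omega)$ and
\[
|v_k|_\bd^2\le Ca_k/\lambda_k=Ca_k^2K_k^{-3}.
\]
The part of $\bd$ where $|v_k|>a_k/K_k$ therefore has length at most $C/K_k$.

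Fix $\gamma\in(0,1]$. Since $u=0$ on $\bd$, estimate~\eqref{tail} allows us to apply Lemma~\ref{lem:tame} with $G=\bd$. The remaining boundary points with $\max_i|\partial_iv_k|>\gamma$ project onto a set of length at most $C(\gamma k)^{-1/2}$. The boundary consists of two graphs over the $x_1$-axis. On each graph, arc length is a finite measure that is absolutely continuous with respect to $\mathrm dx_1$. The arc length of these points thus tends to zero as well.
\end{proof}

Take $j=f$ and $\mu_k=\lambda_k$, and use the networks from (i) as adjoints. They satisfy the conditions of Theorem~\ref{thm:dwr}(iii). Here $J(u-u_\lambda)=-\|u-u_\lambda\|_\lambda^2\ne0$, so the estimator has limiting effectivity zero for these activations too.

\section{Conclusion}\label{sec:conc}

On strictly star-shaped domains with uniform $H^2$-regularity, optimality with respect to one scaling parameter replaces the inverse estimate that networks lack. Energy estimates for the Deep Ritz method then extend to boundary fluxes as long as $\lambda\epsilon^2\to0$. Our examples show that this condition cannot be relaxed in general. Beyond it the flux can be lost although the $H^1$-error tends to zero. The same threshold limits the adjoint penalty in the mesh-free DWR estimator. The loss concerns fluxes obtained by differentiating the network. Smoothly weighted fluxes computed from volume integrals by Green's formula converge whenever the $H^1$-error does.

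Several questions remain open. The upper bound requires scale-stability for the exactly integrated energy, and it does not cover reentrant corners. We do not know whether star-shapedness is necessary, or whether the dependence of~\eqref{flux} on $\lambda$ is optimal below the threshold. For ReLU networks with layers of equal width, Remark~\ref{rem:equal} locates the threshold only up to a factor $H^2$.

\begin{thebibliography}{99}

\bibitem{EYu} W.~E, B.~Yu, The Deep Ritz method: A deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018) 1--12.

\bibitem{MR} P.~Minakowski, T.~Richter, A priori and a posteriori error estimates for the Deep Ritz method applied to the Laplace and Stokes problem, J. Comput. Appl. Math. 421 (2023) 114845. arXiv:2107.11035.

\bibitem{BR} R.~Becker, R.~Rannacher, An optimal control approach to a posteriori error estimation in finite element methods, Acta Numerica 10 (2001) 1--102.

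\bibitem{Babuska} I.~Babu\v{s}ka, The finite element method with penalty, Math. Comp. 27 (1973) 221--228.

\bibitem{BE} J.~W. Barrett, C.~M. Elliott, Finite element approximation of the Dirichlet problem using the boundary penalty method, Numer. Math. 49 (1986) 343--366.

\bibitem{MZ} J.~M\"uller, M.~Zeinhofer, Error estimates for the Deep Ritz method with boundary penalty (2021). arXiv:2103.01007.

\bibitem{Duan} C.~Duan, Y.~Jiao, Y.~Lai, X.~Lu, Q.~Quan, J.~Z. Yang, Analysis of Deep Ritz methods for Laplace equations with Dirichlet boundary conditions (2021). arXiv:2111.02009.

\bibitem{DMZ} P.~Dondl, J.~M\"uller, M.~Zeinhofer, Uniform convergence guarantees for the Deep Ritz method for nonlinear problems (2021). arXiv:2111.05637.

\bibitem{LM} Y.~Liao, P.~Ming, Deep Nitsche method: Deep Ritz method with essential boundary conditions, Commun. Comput. Phys. 29 (2021) 1365--1384.

\bibitem{Woj} S.~Wojtowytsch, Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method (2026). arXiv:2607.25100.

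\bibitem{GR} M.~Govoeyi, T.~Richter, Goal oriented error estimation for adaptive sampling of PINNs (2026). arXiv:2604.01835.

\bibitem{Rellich} F.~Rellich, Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral, Math. Z. 46 (1940) 635--636.

\bibitem{Fock} V.~Fock, Bemerkung zum Virialsatz, Z. Phys. 63 (1930) 855--858.

\bibitem{Lowdin} P.-O. L\"owdin, Scaling problem, virial theorem, and connected relations in quantum mechanics, J. Mol. Spectrosc. 3 (1959) 46--66.

\bibitem{Telgarsky} M.~Telgarsky, Benefits of depth in neural networks, in: Conference on Learning Theory, PMLR 49, 2016, pp. 1517--1539.

\bibitem{Yarotsky} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103--114.

\bibitem{DL} R.~A. DeVore, G.~G. Lorentz, Constructive Approximation, Springer, 1993.

\bibitem{YC} Y.~Yomdin, G.~Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.

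\bibitem{Grisvard} P.~Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

\bibitem{Wilkie} A.~J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051--1094.

\bibitem{vdD} L.~van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
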